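\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\LBV}{\cL_{\mathrm{BV}}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Poi}{\mathrm{Poi}}
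\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{The Sample Complexity of Panprediction: \\ Sharp Rates for Every Task and Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A panpredictor is one probability predictor that can be post-processed to compete with a hypothesis class $\cH$ under every bounded variation loss and on every group in a class $\cG$.
Balakrishnan, Haghtalab, Hsu, Lee, and Zhao learned deterministic panpredictors from $\tO(\eps^{-3})$ samples, and Noarov and Roth improved this to $\tO(\eps^{-2})$.
Both rates hide logarithms and treat the smallest group probability $\gamma$ as a constant.
We determine the sample complexity up to universal constants. For deterministic and randomized predictors alike, it is
\[
\Theta\!\left(\frac{d_H + d_G\log(1/\max\{\gamma,\eps\}) + \log(1/\delta)}{\eps^2}\right),
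\]
where $d_G$ is the VC dimension of $\cG$ and $d_H$ is that of the sublevel sets of $\cH$.
With no assumption on group sizes, this lowers the dependence on $\eps$ from $\tO(\eps^{-4})$ to $\Theta(\eps^{-2}\log(1/\eps))$.
We also determine the sample complexity of step calibration in the pseudo-dimension model of Balakrishnan et al., and show that the same predictor attains faster rates on every task with a margin and every loss with curvature.
The main tool is a forecaster that sweeps through the domain instead of the sample, so its output never has to be derandomized.
\end{abstract}

\section{Introduction}

Suppose an agency publishes, for each property in a country, the probability that it floods next year.
An emergency planner thresholds these probabilities to decide where to place supplies, and an insurer uses them to set prices.
Each user has their own loss and their own set of properties, which may be half of the country or a single valley.
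Balakrishnan et al.~\cite{BHHLZ} introduced \emph{panprediction} to describe a predictor that serves all such users.
On a group $g$ of probability $P_g$, and for any loss, it must come within $\eps/\sqrt{P_g}$ of the best hypothesis for that group and loss.
The scaling is that of a user who trains a model on their own group's share of the data.

\begin{quote}
\textit{Exactly how many more samples does it take to serve every user than to serve one? Can users with easy problems keep their fast rates?}
\end{quote}

Table~\ref{tab:rates} lists the earlier bounds.
They are polynomial in $1/\gamma$, where $\gamma=\min_g P_g$.
The definition of panprediction constrains every group with $P_g\gtrsim\eps^2$, so without an assumption on group sizes the best of them is $\tO(\eps^{-4})$.
Even for constant $\gamma$, they leave logarithmic factors unresolved.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
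\toprule
 & Predictor & Samples & Any group sizes \\
\midrule
Balakrishnan et al.~\cite{BHHLZ} & deterministic & $\tO\big((d_H+d_G)\,\eps^{-3}\gamma^{-3/2}\big)$ & $\tO(\eps^{-6})$\\
Balakrishnan et al.~\cite{BHHLZ} & randomized & $\tO\big((d_H+d_G)\,\eps^{-2}\gamma^{-1}\big)$ & $\tO(\eps^{-4})$\\
Noarov and Roth~\cite{NR} & deterministic & $\tO\big((d_H+d_G)\,\eps^{-2}\gamma^{-1}\big)$ & $\tO(\eps^{-4})$\\
Theorem~\ref{thm:complexity} & either & $\Theta\big((d_H+d_G\log\frac{1}{\max\{\gamma,\eps\}}+\log\frac1\delta)\,\eps^{-2}\big)$ & $\Theta(\eps^{-2}\log\frac1\eps)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of panprediction. The last column fixes the dimensions and $\delta$, and takes $\gamma\asymp\eps^2$. The third row applies the theorem of \cite{NR} for bounded tests to the step calibration objectives of \cite{BHHLZ}, whose range is $\gamma^{-1/2}$.}
\label{tab:rates}
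\end{table}

We give a learner that, from $O(n)$ samples and with probability $1-\delta$, returns a deterministic predictor with excess risk
\[
O\!\left(\sqrt{\frac{d_H+d_G\log(e/P_g)+\log(1/\delta)}{nP_g}}\right)
\]
simultaneously for every group $g$ and every bounded variation loss (Theorem~\ref{thm:main}).
It does not need to know the group probabilities or a lower bound on them.
Each of the three terms is necessary, even for randomized predictors (Theorem~\ref{thm:complexity}).
This answers the first question: serving all losses costs a constant factor, and serving all groups costs the additive term $d_G\log(e/P_g)$.

The predictor is also \emph{step calibrated}, with one extra $\log n$ in the numerator.
For quantized hypotheses of bounded pseudo-dimension, the real-valued model of \cite{BHHLZ}, we show that this too is optimal.
For the second question, the same predictor attains rates as fast as $\tO(1/(nP_g))$ under margin or curvature conditions (Section~\ref{sec:fast}).

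The proof has three steps.
First, panprediction needs only a one-sided form of step calibration, which allows more bias on predictions far from the decision threshold.
Second, we cut the domain into cells and run an online forecaster across the cells.
Each cell receives one prediction, so the result is deterministic, and each test pays only for its own variance.
Third, we show that the bias on an interval of predictions can be bounded without paying for the location of the interval.
Chaining then removes the remaining logarithms.

\subsection{Related Works}

\paragraph{Omniprediction}
Omnipredictors \cite{GKRSW} are panpredictors for a single group, and are usually analyzed through loss outcome indistinguishability \cite{GHKRW}.
The rate $\tO(\eps^{-2})$ was obtained by Okoroafor, Kleinberg, and Kim \cite{OKK} with randomized predictors, and by Gibbs and Tibshirani \cite{GT} with deterministic predictors for proper losses.
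The closest work to ours is that of Noarov and Roth \cite{NR}, who obtained it deterministically for any finite family of bounded tests, including those for panprediction.
They round a randomized predictor, using a separate sample to give hints about heavy points.
We borrow the idea of a hint sample, and replace their confidence intervals and rounding by a minimax rule.
Omniprediction for mixable proper losses is studied in \cite{LLR}, and fast rates for swap-agnostic learning in \cite{Ofast}.

\paragraph{Multi-group learning}
Multi-group learning \cite{RY} concerns a single loss.
For finite classes and randomized predictors, Tosh and Hsu \cite{TH} obtained a rate that adapts to the size of each group.
Okoroafor \cite{Omg} gave an oracle-efficient learner for VC classes that is optimal up to logarithms when errors are weighted by $P_g$. Its guarantee does not adapt to group size.
Sun et al.~\cite{SCGS} study fast rates and show that a $\log|\cG|$ term is unavoidable.
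Proposition~\ref{prop:groups} is a bound of this kind that tracks both $d_G$ and $\gamma$.

\paragraph{Calibration}
Step calibration comes from \cite{QZ,OKK}, and calibration errors that scale with $\sqrt{P_g}$ appear in \cite{HJZ}.
Our one-sided notion is a group-conditional relative of V-calibration \cite{KLST}, and our reduction builds on Schervish's decomposition of proper losses into threshold losses \cite{Sch}.
The algorithm draws on defensive forecasting \cite{VTS}, Hart's minimax proof of calibration \cite{Hart}, and second-order exponential weights \cite{CMS}.
Its analysis uses the PAC-Bayesian change of measure \cite{Cat} and Dudley's chaining \cite{Dud}.

\section{Models and Preliminaries}

Let $D$ be a distribution on $\cX\times\{0,1\}$ with marginal $\mu$ on $\cX$.
Let $\cH$ be a class of hypotheses $h:\cX\to[0,1]$, and $\cG$ a class of groups $g\subseteq\cX$ with $P_g=\mu(g)>0$.
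We identify sets with their indicators and adopt the usual measurability conventions of VC theory.
Logarithms are natural, $\delta\le1/2$, and $C$ is a universal constant that may change from line to line.

\subsection{Panprediction}

\begin{assumption}
Losses belong to $\LBV$, the class of $\ell:[0,1]\times\{0,1\}\to[-1,1]$ such that $\ell(\cdot,0)$ and $\ell(\cdot,1)$ have total variation at most $1$.
\end{assumption}

\begin{assumption}
The sets $\{x:h(x)\le w\}$, for $h\in\cH$ and $w\in\mathbb R$, have VC dimension at most $d_H$, where $d_H\ge1$.
\end{assumption}

\begin{assumption}
$\cG$ has VC dimension at most $d_G$, where $d_G\ge1$.
\end{assumption}

\begin{remark}[Other dimensions]\label{rem:pdim}
Binary hypotheses are covered by extending each loss from $\{0,1\}$ to $[0,1]$ by rounding, and then $d_H\le\mathrm{VC}(\cH)+2$.
In \cite{BHHLZ}, real-valued hypotheses have pseudo-dimension $d$ and are quantized to a grid of mesh $\Theta(\eps)$. We call this the \emph{quantized model}.
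Each of the $O(1/\eps)$ distinct thresholds gives a class of VC dimension at most $d$, so Sauer's lemma gives $d_H=O(d+\log(1/\eps))$.
\end{remark}

Write $\ell(a,v)=v\ell(a,1)+(1-v)\ell(a,0)$ for $v\in[0,1]$, and $\Delta\ell(a)=\ell(a,1)-\ell(a,0)$.
As in \cite{BHHLZ}, we consider losses for which $\ell(\cdot,v)$ has a minimizer $k_\ell(v)$ for every $v$.
Our upper bounds hold for any tie-breaking rule, and our lower bounds use the smallest minimizer.
The excess risk of a predictor $p:\cX\to[0,1]$ is
\[
\cE(p;\ell,g,h)=\E\big[\ell(k_\ell(p(x)),y)-\ell(h(x),y)\mid x\in g\big].
\]

\begin{definition}[Panprediction \cite{BHHLZ}]
A predictor $p$ is an $(\LBV,\cG,\cH,\eps)$-panpredictor if $\cE(p;\ell,g,h)\le\eps/\sqrt{P_g}$ for all $\ell\in\LBV$, $g\in\cG$, and $h\in\cH$.
\end{definition}

\subsection{Step Calibration}

\begin{definition}[Step Calibration \cite{BHHLZ}]
The step calibration error of $p$ on $g$ is
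\[
\sup_{v,w,h}\Big|\E\big[(y-p(x))\,\one[p(x)\le v,\ h(x)\le w]\mid x\in g\big]\Big|.
\]
The predictor is $(\cG,\cH,\eps)$-step calibrated if this is at most $\eps/\sqrt{P_g}$ for every $g\in\cG$.
\end{definition}

For a randomized predictor, the expectations in both definitions also average over the draw of $p$.
Step calibration at level $\eps$ implies panprediction at level $O(\eps)$, for deterministic and for randomized predictors \cite[Theorem 3.2 and Appendix B]{BHHLZ}.

We use a weaker notion, in which labels are compared with the threshold instead of the prediction.
Let $\cB$ be the class of preimages of intervals of $\mathbb R$ under hypotheses in $\cH$.

\begin{definition}[One-Sided Step Calibration]
A predictor $p$ has one-sided error at most $\alpha$ on $g$ if, for all $b\in\cB$ and $v\in[0,1]$,
\[
\E\big[(y-v)\,b(x)\,\one[p(x)\le v]\mid x\in g\big]\le\alpha
\quad\text{and}\quad
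\E\big[(v-y)\,b(x)\,\one[p(x)\ge v]\mid x\in g\big]\le\alpha .
\]
\end{definition}

For a function $\phi$ on $\cX$ and a set $J\subseteq[0,1]$, we write $\Bias(\phi,J)=\E[(y-p(x))\,\phi(x)\,\one[p(x)\in J]]$.

\section{Reducing Panprediction to One-Sided Step Calibration}\label{sec:reduction}

\begin{theorem}\label{thm:reduction}
If $p$ takes values in a finite set $I$ and has one-sided error at most $\alpha$ on $g$, then $\cE(p;\ell,g,h)\le9\alpha$ for all $\ell\in\LBV$ and $h\in\cH$.
\end{theorem}

We prove this by bounding the difference of losses by an integral of threshold losses (Lemma~\ref{lem:pointwise}), and then counting the intervals of values of $h$ that the integral involves (Lemma~\ref{lem:layers}).

Fix $\ell$. The function $\underline\ell(v)=\min_a\ell(a,v)$ is concave and Lipschitz, with supergradient $\psi(v)=\Delta\ell(k_\ell(v))$.
Hence $\psi$ is nonincreasing and $\underline\ell'=\psi$ almost everywhere.
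Let $\gap(v,a)=\ell(a,v)-\underline\ell(v)\ge0$. Since $\ell(a,\cdot)$ is affine,
\begin{equation}\label{eq:identity}
\ell(k_\ell(v),y)-\ell(a,y)=(y-v)\big(\psi(v)-\Delta\ell(a)\big)-\gap(v,a).
\end{equation}
The loss outcome indistinguishability argument discards the last term. We keep it.

For $t\in\mathbb R$, let $J_t=\{v\in I:\psi(v)>t\}$ and $J_t'=I\setminus J_t$.
These are an initial and a final segment of $I$.
Let $v_t=\max J_t$ and $v'_t=\min J'_t$. Terms that involve an empty segment are zero.

\begin{lemma}\label{lem:pointwise}
For $v\in I$, $a\in[0,1]$, and $\sigma=\Delta\ell(a)$,
\[
\ell(k_\ell(v),y)-\ell(a,y)\le\int_{-3}^{3}\Big(\one[\sigma\le t,\ v\in J_t]\,(y-v_t)+\one[\sigma>t,\ v\in J'_t]\,(v'_t-y)\Big)\,dt .
\]
\end{lemma}

\begin{proof}
For every $u\in[0,1]$ we have $\gap(v,a)\ge\gap(v,a)-\gap(u,a)=\int_v^u(\psi(s)-\sigma)\,ds$.

Suppose $\sigma\le\psi(v)$. Maximizing over $u\ge v$ gives $\gap(v,a)\ge\int_v^1(\psi(s)-\sigma)_+\,ds$.
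For $t<\psi(v)$ we have $\psi>t$ on $[v,v_t]$, so by Fubini's theorem the last integral is at least $\int_\sigma^{\psi(v)}(v_t-v)\,dt$.
Then \eqref{eq:identity} is at most $\int_\sigma^{\psi(v)}(y-v_t)\,dt$, which is the claimed bound.

Suppose $\sigma>\psi(v)$. Maximizing over $u\le v$ gives, in the same way,
$\gap(v,a)\ge\int_0^v(\sigma-\psi(s))_+\,ds\ge\int_{\psi(v)}^\sigma(v-v'_t)\,dt$.
Then \eqref{eq:identity} is at most $\int_{\psi(v)}^\sigma(v'_t-y)\,dt$.
\end{proof}

\begin{lemma}\label{lem:layers}
For every $\zeta\in(0,1/2]$ there is a step function $\varphi$ with $\|\varphi-\Delta\ell\|_\infty\le\zeta$ and $\int_{-3}^3\nu_t\,dt\le9$. Here $\nu_t$ is the number of maximal intervals, possibly single points, on which $\one[\varphi\le t]$ is constant.
\end{lemma}

\begin{proof}
Write $\Delta\ell$ as a difference of two nondecreasing functions whose variations sum to at most $2$, and round each down to a multiple of $\zeta$.
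The resulting $\varphi$ is within $\zeta$ of $\Delta\ell$, is constant on each of finitely many intervals, and has variation at most $2+2\zeta\le3$.
A jump of size $z$ adds one to $\nu_t$ for a set of $t$ of measure $z$. So $\int(\nu_t-1)\,dt\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Apply Lemma~\ref{lem:pointwise} with $v=p(x)$ and $a=h(x)$.
Its right side is $1$-Lipschitz in $\sigma$, so we may replace $\sigma$ by $\varphi(h(x))$ at a cost of $\zeta$.
For each $t$, the sets $\{\varphi\circ h\le t\}$ and $\{\varphi\circ h>t\}$ together split into $\nu_t$ members of $\cB$.
The conditional expectation of the integrand is therefore at most $\nu_t\alpha$.
Integrate over $t$ and let $\zeta\to0$.
\end{proof}

\section{Step Calibration Algorithms via Sweeping the Domain}\label{sec:algo}

Throughout this section, fix $n\ge3$, the grid $I=\{0,1/N,\dots,1\}$ with $N=\lceil\sqrt n\rceil$, and the constant $K=2^{32}$, which we have not optimized.

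\subsection{The Sweep}

An online-to-batch conversion returns a mixture of its iterates, and this is why it randomizes.
We instead let the rounds of the online algorithm be the cells of a finite partition of $\cX$.
When the sample size is Poisson, the data in different cells are independent, so each round still sees fresh data.

\begin{definition}[Test]
A test is a pair $(f,\Lambda)$, where $\Lambda\ge1$, the function $f:\cX\times I\to\mathbb R$ is constant in $x$ on each cell, and $\Lambda|f|\le1/(4K)$. Its penalty is
\[
V(x,v)=\Lambda f(x,v)^2+e^{-2\Lambda}\max_{u\in I}f(x,u)^2 .
\]
\end{definition}

Taking $\Lambda=1$ charges a test for its largest value at $x$. A larger $\Lambda$ charges it mostly for its value at the prediction actually made.

A heavy cell must be predicted accurately in one attempt, so the forecaster first sees the label counts of a hint sample in that cell.
The next lemma shows that a hint is enough, whatever the mass of the cell. We omit $x$ from its notation, and prove it in Appendix~\ref{app:cell}.

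\begin{lemma}[One Cell]\label{lem:cell}
Fix a cell, finitely many tests $(f_j,\Lambda_j)$, and a probability vector $w$.
There is a randomized rule mapping counts $(A_0,A_1)$ to $v\in I$ with the following property.
For every $m\ge0$ and $\eta\in[0,1]$, if $A_1\sim\Poi(m\eta)$ and $A_0\sim\Poi(m(1-\eta))$ are independent, then
\[
\sum_jw_j\,\E\exp\Big(m\big[(\eta-v)f_j(v)-(K+1)V_j(v)\big]\Big)\le e^{m/N^2}.
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\Require a finite partition of $\cX$, finitely many tests $(f_j,\Lambda_j)$, and a prior $\pi$ on the tests
\State Draw a hint sample and an update sample from $D$, independently, each of size $\Poi(n)$
\State Set $S_j\gets0$ for all $j$
\For{each cell, in a fixed order}
\State Set $w_j\propto\pi_je^{S_j}$
\State Draw $v$ from the rule of Lemma~\ref{lem:cell}, given the hint sample's label counts in the cell
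\State Set $p(x)\gets v$ on the cell
\State For each update example $(x,y)$ in the cell and each $j$, add $(y-v)f_j(x,v)-(K+4)V_j(x,v)$ to $S_j$
\EndFor
\State \Return $p$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
With probability at least $1-\delta$, the deterministic predictor $p$ returned by Algorithm~\ref{alg:sweep} satisfies, for every distribution $\rho$ on the tests,
\[
\E_{j\sim\rho}\,\E_D\big[(y-p(x))f_j(x,p(x))-2KV_j(x,p(x))\big]\le\frac{2\KL(\rho\|\pi)+2\log(1/\delta)+1}{n}.
\]
\end{theorem}

\begin{proof}
Consider a cell with mass $m/n$ and label mean $\eta$.
Condition on the earlier rounds and on the prediction $v$ for this cell.
The update sample in the cell consists of $\Poi(m)$ independent $\mathrm{Ber}(\eta)$ labels.
Since $f_j^2\le V_j\le1/(8K^2)$, the score $z=(y-v)f_j-(K+4)V_j$ of one label satisfies $|z|\le1$ and $z^2\le3V_j$.

Let $\Sigma_j$ be the increase of $S_j$ in this round.
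Then $\E e^{\pm\Sigma_j}=\exp(m\,\E[e^{\pm z}-1])$, and $e^{\pm z}-1\le\pm z+z^2$. Hence
\begin{align}
\E e^{\Sigma_j}&\le\exp\big(m[(\eta-v)f_j-(K+1)V_j]\big),\label{eq:plus}\\
\E e^{-\Sigma_j}&\le\exp\big(-m[(\eta-v)f_j-2KV_j]\big).\label{eq:minus}
\end{align}
By \eqref{eq:plus} and Lemma~\ref{lem:cell}, the round multiplies $\sum_j\pi_je^{S_j}$ by at most $e^{m/N^2}$ in expectation, given the earlier rounds.
The values of $m$ sum to $n\le N^2$, so at the end $\E\sum_j\pi_je^{S_j}\le e$.

Let $M_j=n\,\E_D[(y-p(x))f_j(x,p(x))-2KV_j(x,p(x))]$.
This is the sum over cells of $m[(\eta-v)f_j-2KV_j]$, so iterating \eqref{eq:minus} gives $\E e^{M_j-S_j}\le1$.
By Cauchy--Schwarz, $\E\sum_j\pi_je^{M_j/2}\le\sqrt e$.
Now apply Markov's inequality and the change of measure $\E_{j\sim\rho}[M_j/2]\le\KL(\rho\|\pi)+\log\sum_j\pi_je^{M_j/2}$.
\end{proof}

\subsection{Bias on an Interval of Predictions}

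A union bound over the intervals of $I$ would cost $\log n$.
We avoid it by testing all blocks of a partition of $I$ at once, with sparse random signs.

A \emph{check} is a triple $(\phi,\tau,\Lambda)$, where $\phi:\cX\to\{-1,0,1\}$ is constant on cells, $\tau>0$, and $\Lambda\ge1$.

\begin{lemma}\label{lem:interval}
Take finitely many checks, each with a length $L$, such that the numbers $e^{-L}$ sum to at most $1$.
There are tests and a prior for which the event of Theorem~\ref{thm:sweep} implies the following.
For every check and every nonempty set $J$ of consecutive grid points,
\[
|\Bias(\phi,J)|\le\tau\,\E\big[|\phi|\,\one[p\in J]\big]+\tau e^{-\Lambda}\,\E|\phi|+\frac{C\Lambda}{n\tau}\big(L+\Lambda+\log|J|+\log(1/\delta)\big).
\]
\end{lemma}

\begin{proof}
The bound is trivial for $\tau\ge1$, so discard such checks. Define the prior as follows.
\begin{enumerate}
\item Choose a check with probability $e^{-L}$, a width $l\le N+1$ with probability $1/(l(l+1))$, and one of $l$ offsets uniformly. Give any leftover probability to the zero test.
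\item Cut $I$ into consecutive blocks of $l$ points with that offset. The two end blocks may be shorter.
\item Independently give each block the sign $+1$ or $-1$, each with probability $e^{-2\Lambda}/2$, and otherwise the sign $0$.
\end{enumerate}
The test is $(f,\Lambda)$ with $f(x,v)=\beta\,\phi(x)\,s(v)$, where $s(v)$ is the sign of the block containing $v$ and $\beta=\tau/(4K\Lambda)$.

Given a check and $J$, let $\rho$ be the prior conditioned on that check, on $l=|J|$, on the offset that makes $J$ a block, and on $J$ having the sign of $\Bias(\phi,J)$.
Then $\KL(\rho\|\pi)=L+\log(2l^2(l+1))+2\Lambda$.
The other signs have mean zero, so the linear term in Theorem~\ref{thm:sweep} averages to $\beta|\Bias(\phi,J)|$.
The penalty averages to at most
\[
\beta^2\Big(\Lambda\,\E\big[|\phi|\one[p\in J]\big]+(\Lambda+1)e^{-2\Lambda}\E|\phi|\Big)
\le\beta^2\Lambda\Big(\E\big[|\phi|\one[p\in J]\big]+e^{-\Lambda}\E|\phi|\Big).
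\]
Apply Theorem~\ref{thm:sweep}, divide by $\beta$, and use $2K\beta\Lambda\le\tau$.
\end{proof}

\subsection{Deterministic Step Calibration and Panprediction}

\begin{theorem}\label{thm:main}
There is a learner that, given $\cG$, $\cH$, $\delta$, and $6n$ samples from $D$, returns a deterministic predictor $p$ such that the following holds with probability at least $1-\delta$.
For every $g\in\cG$, with $d_g=d_H+d_G\log(e/P_g)+\log(1/\delta)$:
\begin{enumerate}
\item[(a)] $\cE(p;\ell,g,h)\le C\sqrt{d_g/(nP_g)}$ for all $\ell\in\LBV$ and $h\in\cH$;
\item[(b)] the step calibration error of $p$ on $g$ is at most $C\sqrt{(d_g+\log n)/(nP_g)}$.
\end{enumerate}
\end{theorem}

The checks come from covers at many resolutions. For an integer $i\ge0$, let
\[
\mu_i=2^{-i},\qquad d_i=d_H+(i+1)d_G+\log(1/\delta),\qquad \eps_i=\sqrt{\frac{d_i}{n\mu_i}},\qquad \eps_i'=\sqrt{\frac{d_i+\log n}{n\mu_i}}.
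\]
A group has \emph{scale} $i$ if $\mu_i/2<P_g\le\mu_i$.
Call a pair of nonnegative integers $(i,r)$ \emph{admissible} if $2^r\eps_i\le\theta$, where $\theta>0$ is a universal constant fixed in the proof of the next lemma (Appendix~\ref{app:covers}).
Only finitely many pairs are admissible.

\begin{lemma}[Covers]\label{lem:covers}
From two unlabeled samples of size $n$, one can construct for each admissible $(i,r)$ a family $\cC_{i,r}$ of subsets of $\cX$ with $\log|\cC_{i,r}|\le C(r+1)d_i$, such that the following holds with probability at least $1-\delta$.
For all admissible $(i,r)$, all $g\in\cG$ of scale $i$, and all $b\in\cB$, some $c\in\cC_{i,r}$ has $\mu(c\triangle(g\cap b))\le2^{-r}\mu_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The learner.}
Construct the covers, and let the cells be the atoms of the algebra they generate.
For each $i$ with $\eps_i\le\theta$, let $R_i$ be the largest admissible $r$, and put $\cC_{i,-1}=\{\emptyset\}$. Use two kinds of checks.
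\begin{itemize}
\item \emph{Links.} For $0\le r\le R_i$, $c\in\cC_{i,r}$, and $c'\in\cC_{i,r-1}$, include $(c-c',2^{r/2}\eps_i,1)$ and $(c-c',2^{r/2}\eps'_i,1)$, each with length $C(r+1)d_i$.
\item \emph{Windows.} For integers $s\ge0$ with $\tau_s:=2^{s-1}\eps_i\le1$, and $c\in\cC_{i,\min\{2s,R_i\}}$, include $(c,\tau_s,2s+1)$ with length $C(s+1)d_i$.
\end{itemize}
Since $d_i\ge i+1$, the lengths satisfy $\sum e^{-L}\le1$ for large $C$.
Run Algorithm~\ref{alg:sweep} on fresh data with the tests of Lemma~\ref{lem:interval}.

We may assume $n\ge2\log(1/\delta)$, since otherwise the claims are trivial.
The two Poisson samples then need more than $4n$ examples with probability at most $e^{-2n/3}\le\delta$, in which case the learner returns any constant.
So we may work on the events of Lemmas~\ref{lem:interval} and~\ref{lem:covers}.
The total failure probability is $3\delta$, and replacing $\delta$ by $\delta/3$ changes only $C$.

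\emph{The chain.}
Fix $g$ of scale $i$ and $b\in\cB$. Since $d_i\le2d_g$, it suffices to prove the bounds $C\eps_i$ in (a) and $C\eps'_i$ in (b).
These are trivial if $\eps_i>\theta$.
Otherwise let $R=R_i$, take $c_r\in\cC_{i,r}$ from Lemma~\ref{lem:covers} for $0\le r\le R$, and put $c_{-1}=\emptyset$ and $c=c_R$. Then
\[
\mu(c_r)\le2\mu_i,\qquad \E|c_r-c_{r-1}|\le3\cdot2^{-r}\mu_i,\qquad \mu(c_r\triangle c)\le2\cdot2^{-r}\mu_i .
\]
Maximality of $R$ gives $\mu(c\triangle(g\cap b))\le C\mu_i\eps_i$. We may therefore replace $g\cap b$ by $c$ in the expectations to be bounded.

\emph{Part (b).}
Let $J$ be any nonempty set of consecutive grid points, so that $\log|J|\le\log n$.
Lemma~\ref{lem:interval}, applied to the second kind of link, gives
\[
|\Bias(c_r-c_{r-1},J)|\le6\cdot2^{-r/2}\mu_i\eps'_i+\frac{C(r+1)(d_i+\log n)}{n\,2^{r/2}\eps'_i}\le C(r+1)2^{-r/2}\mu_i\eps'_i .
\]
Summing over $r$ gives $|\Bias(c,J)|\le C\mu_i\eps_i'$. Divide by $P_g>\mu_i/2$.

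\emph{Part (a).}
By Theorem~\ref{thm:reduction}, it suffices to bound the one-sided error by $C\eps_i$.
Fix $v\in[0,1]$ and split $I\cap[0,v]$ into
\[
J_0=I\cap[v-\eps_i,v],\qquad J_s=I\cap[v-2^s\eps_i,\ v-2^{s-1}\eps_i)\quad(s\ge1).
\]
Consider a nonempty $J_s$. Then $\tau_s\le1$.
Also $|J_s|\le2^s\eps_iN+1\le2^{s+1}\sqrt{d_i2^i}+1$, so $\log|J_s|\le C(s+d_i)$, with no dependence on $n$.

Let $r_s=\min\{2s,R\}$. We have $\mu(c_{r_s}\triangle c)\le2\cdot4^{-s}\mu_i$, because the left side is zero when $r_s=R$.
Using the window check and $d_i/n=\mu_i\eps_i^2$,
\begin{align*}
|\Bias(c_{r_s},J_s)|
&\le\tau_s\,\E\big[c_{r_s}\one[p\in J_s]\big]+2\tau_se^{-2s}\mu_i+C(s+1)^2\mu_i\eps_i^2/\tau_s\\
&\le\tau_s\,\E\big[c\,\one[p\in J_s]\big]+C(s+1)^22^{-s}\mu_i\eps_i .
\end{align*}
For $2s<r\le R$, the first kind of link gives $|\Bias(c_r-c_{r-1},J_s)|\le C(r+1)2^{-r/2}\mu_i\eps_i$.
These terms sum to at most $C(s+1)2^{-s}\mu_i\eps_i$. Therefore
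\[
|\Bias(c,J_s)|\le\tau_s\,\E\big[c\,\one[p\in J_s]\big]+C(s+1)^22^{-s}\mu_i\eps_i .
\]
Now write
\[
\E\big[(y-v)\,c\,\one[p\in J_s]\big]=\Bias(c,J_s)-\E\big[(v-p)\,c\,\one[p\in J_s]\big].
\]
For $s\ge1$ we have $v-p>\tau_s$ on $J_s$, so the subtracted term cancels $\tau_s\E[c\,\one[p\in J_s]]$.
For $s=0$ we have $v-p\ge0$ and $\tau_0\mu(c)\le\mu_i\eps_i$.
Summing over $s$ gives $\E[(y-v)\,c\,\one[p\le v]]\le C\mu_i\eps_i$.
The same argument with intervals to the right of $v$ bounds $\E[(v-y)\,c\,\one[p\ge v]]$.
Divide by $P_g$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

By the \emph{sample complexity} of a problem we mean the least $n$ with the following property.
For all classes with the given dimensions, some learner solves the problem from $n$ samples, with probability at least $1-\delta$, on every $D$ under which all groups have $P_g\ge\gamma$.
Taking $\gamma=0$ places no restriction on group sizes.

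\begin{theorem}\label{thm:complexity}
Let $\gamma\in[0,1/2]$, let $\eps$ and $\delta$ be at most a small universal constant, and put $\bar\gamma=\max\{\gamma,\eps\}$.
The following hold for deterministic predictors and for randomized predictors.
\begin{enumerate}
\item[(a)] The sample complexity of $(\LBV,\cG,\cH,\eps)$-panprediction is
\[
\Theta\!\left(\frac{d_H+d_G\log(1/\bar\gamma)+\log(1/\delta)}{\eps^2}\right).
\]
\item[(b)] The sample complexity of $(\cG,\cH,\eps)$-step calibration has the same lower bound, and the same upper bound plus $O(\eps^{-2}\log(1/\eps))$. In particular, the two bounds match when $\gamma\le\eps$.
\item[(c)] In the quantized model with pseudo-dimension $d\ge1$, both problems have sample complexity
\[
\Theta\!\left(\frac{d+d_G\log(1/\bar\gamma)+\log(1/(\eps\delta))}{\eps^2}\right).
\]
\end{enumerate}
\end{theorem}

The lower bounds rest on two propositions, proved in Appendix~\ref{app:lower}.
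Both assume that $\eps$ and $\delta$ are small as above, and both hold for randomized predictors.

\begin{proposition}\label{prop:groups}
Let $\cH$ consist of the constants $0$ and $1$.
There is a class $\cG$ of VC dimension at most $d_G$ for which panprediction requires $\Omega(d_G\log(1/\bar\gamma)/\eps^2)$ samples, on distributions with all $P_g\ge\gamma$.
\end{proposition}

\begin{proposition}\label{prop:hyp}
Let $\cG=\{\cX\}$.
\begin{enumerate}
\item[(i)] For every $m\ge1$, if $\cH$ consists of all binary functions on $m$ points, then panprediction requires $\Omega((m+\log(1/\delta))/\eps^2)$ samples.
\item[(ii)] For every mesh $\lambda\le1/4$, there is a class $\cH$ of pseudo-dimension $1$, with values in $\lambda\mathbb Z\cap[0,1]$, for which panprediction requires $\Omega(\log(1/\lambda)/\eps^2)$ samples.
\end{enumerate}
\end{proposition}

Part (ii) also shows that pseudo-dimension alone does not control panprediction if hypotheses are not quantized.

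\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Both guarantees are vacuous on groups with $P_g\le\eps^2/4$.
On every other group, $\log(e/P_g)\le C\log(1/\bar\gamma)$.
The upper bound in (a) now follows from Theorem~\ref{thm:main}(a).

Let $Q$ be the numerator in (a) plus $\log(1/\eps)$.
If $n=\lceil C'Q/\eps^2\rceil$, then $\log n\le\log(2C')+3Q$.
For a large constant $C'$, Theorem~\ref{thm:main}(b) therefore gives the upper bound in (b).
Remark~\ref{rem:pdim} then gives the upper bound in (c).

For panprediction, the lower bound in (a) is the maximum of Propositions~\ref{prop:groups} and~\ref{prop:hyp}(i), with $m=d_H$.
For (c), take $m=d$ and also use Proposition~\ref{prop:hyp}(ii) with $\lambda=\Theta(\eps)$.
These bounds carry over to step calibration, because it implies panprediction at level $O(\eps)$ \cite{BHHLZ}.
\end{proof}

\section{Fast Rates for Easy Tasks and Losses}\label{sec:fast}

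The penalty in Theorem~\ref{thm:sweep} depends on the predictions actually made.
As a result, a user pays only for the extent to which their decisions differ from those of the competitor. Let
\[
\Gamma=\frac{\log n}{n}\big((d_G+d_H)\log n+\log(1/\delta)\big),\qquad
W=\E\big[\,|\Delta\ell(k_\ell(p(x)))-\Delta\ell(h(x))|\mid x\in g\big].
\]

\begin{theorem}\label{thm:local}
With additional checks, the predictor of Theorem~\ref{thm:main} keeps its guarantees and also satisfies, with probability at least $1-\delta$, for all $\ell\in\LBV$, $g\in\cG$, and $h\in\cH$,
\[
\cE(p;\ell,g,h)\le C\sqrt{\Gamma W/P_g}-\E\big[\gap(p(x),h(x))\mid x\in g\big].
\]
\end{theorem}

The proofs of this section's two theorems are in Appendix~\ref{app:fast}.

Say that $(\ell,g,h)$ has \emph{margin} $(B,\beta)$, with $\beta\in(0,1]$, if every decision rule $a:\cX\to[0,1]$ has excess risk $e_a\ge0$ over $h$ on $g$, and
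$\E[|\Delta\ell(a(x))-\Delta\ell(h(x))|\mid x\in g]\le Be_a^\beta$.
For the zero-one loss, this is the usual Tsybakov condition on $g$, with $h$ Bayes optimal on $g$.
Say that $\ell$ is \emph{$\kappa$-curved} if $\gap(v,a)\ge\kappa\,(\Delta\ell(k_\ell(v))-\Delta\ell(a))^2$ for all $v$ and $a$.
The square loss is $1/4$-curved.

\begin{corollary}\label{cor:fast}
On the event of Theorem~\ref{thm:local}, the following hold simultaneously, without the learner knowing $B$, $\beta$, or $\kappa$.
\begin{enumerate}
\item[(a)] Every $(\ell,g,h)$ with margin $(B,\beta)$ has $\cE(p;\ell,g,h)\le(CB\Gamma/P_g)^{1/(2-\beta)}$.
\item[(b)] Every $\kappa$-curved $\ell\in\LBV$ has $\cE(p;\ell,g,h)\le C\kappa^{-1/3}(\Gamma/P_g)^{2/3}$ for all $g$ and $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), drop the gap term to get $\cE^2\le CB\Gamma\cE^\beta/P_g$.
For (b), Jensen's inequality shows that the gap term is at least $\kappa W^2$. Maximize $C\sqrt{\Gamma W/P_g}-\kappa W^2$ over $W\ge0$.
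\end{proof}

The exponent in (b) is that of isotonic regression, which is the special case of the square loss and monotone hypotheses on a line, where $d_H=1$.
For parametric hypotheses and losses named in advance, the exponent improves to $1$.

\begin{theorem}\label{thm:curved}
Suppose the hypotheses in $\cH$ take values in a set of size $M$, and $\cH$ has pseudo-dimension at most $d$.
Let $\cL_0\subseteq\LBV$ be a given finite set of $\kappa$-curved losses, with $\kappa\le1$.
With additional tests, the predictor keeps the guarantees above and also satisfies, with probability at least $1-\delta$, for all $\ell\in\cL_0$, $g\in\cG$, and $h\in\cH$,
\[
\cE(p;\ell,g,h)\le\frac{C\log n}{\kappa nP_g}\Big((d_G+d)\log(nM)+\log(|\cL_0|/\delta)\Big).
\]
\end{theorem}

\section{Discussion}

We determined the sample complexity of panprediction up to universal constants, and showed that it is attained by a deterministic predictor that also adapts to easy problems.
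The following questions remain open.
\begin{itemize}
\item Is the additive $\log(1/\eps)$ in Theorem~\ref{thm:complexity}(b) necessary for step calibration with binary hypotheses? It matters only when $d_H+d_G\log(1/\bar\gamma)+\log(1/\delta)\ll\log(1/\eps)$.
\item Can the sharp rate be attained with an ERM oracle? Our learner is information-theoretic. It enumerates covers and cells, and it obtains the rule of Lemma~\ref{lem:cell} from the minimax theorem.
\item Which of the logarithmic factors in Section~\ref{sec:fast} are necessary?
\end{itemize}

\appendix

\section{Deferred Proofs from Section~\ref{sec:algo}}

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

\paragraph{Reduction to a prior.}
The case $m=0$ is trivial.
Define the payoff of a rule at $(m,\eta)$ as the left side of the lemma divided by $e^{m/N^2}$.
The rules form a countable product of simplices, which is convex and compact.
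Each payoff is affine in the rule, and continuous by dominated convergence.
By the minimax theorem and the finite intersection property, it suffices to show that every finitely supported prior on pairs $(m,\eta)$ with $m>0$ admits a rule with average payoff at most $1$.

Fix such a prior, and let $\E$ average over both the prior and the counts. Put
\[
q=\frac{\E[m\eta\mid A_0,A_1]}{\E[m\mid A_0,A_1]},
\]
and let $v$ be a grid point nearest to $q$.
Fix one test, and abbreviate its values at $v$ by $f$ and $V$.
Then $V=\Lambda f^2+a^2$, where $a=e^{-\Lambda}\max_u|f(u)|$ is not random.
Since $|q-v||f|\le V+1/N^2$, it suffices to prove
\begin{equation}\label{eq:goal}
\E e^{\xi-t}\le1,\qquad\text{where }\xi=m(\eta-q)f\text{ and }t=KmV .
\end{equation}
By the choice of $q$, we have $\E[\chi\xi]=0$ for every bounded function $\chi$ of the counts.

\paragraph{A moment bound.}
Let $A=A_0+A_1$, $Z^2=A(\eta-q)^2$, and $\omega=\min\{Kma^2,1\}$.
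Let $F$ be the event $m/2\le A\le2m$.
Put $R=Z^2$ on $F$, and $R=m+A$ off $F$. In both cases,
\begin{equation}\label{eq:R}
Z^2\le R,\qquad m(\eta-q)^2\le2R,\qquad m\le2A+R .
\end{equation}
We claim that
\begin{equation}\label{eq:moment}
\E[\omega e^{R/40}]\le14\,\E\omega .
\end{equation}
Given $m$, Chernoff bounds give $\Pr(F^c)\le2e^{-m/8}$, and the Poisson moment generating function gives $\E e^{(m+A)/20}\le e^{m/8}$.
By Cauchy--Schwarz, the event $F^c$ contributes at most $\sqrt2\,\E\omega$.

For the event $F$, let $\E'$ denote expectation when the prior is reweighted in proportion to $m$.
Then $q=\E'[\eta\mid A_0,A_1]$.
Let $\hat\eta=A_1/\max\{A,1\}$.
Given $(m,\eta,A)$, the count $A_1$ is binomial, so Hoeffding's inequality gives $\Pr(A(\eta-\hat\eta)^2>z)\le2e^{-2z}$.
Hence $\E'[e^{A(\eta-\hat\eta)^2}\mid A]\le3$.
By Jensen's inequality given $(A_0,A_1)$, the same bound holds with $q$ in place of $\eta$.
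Since $Z^2/4\le\frac12A(\eta-\hat\eta)^2+\frac12A(q-\hat\eta)^2$, convexity gives $\E'[e^{Z^2/4}\mid A]\le3$.

Let $u(A)=\min\{Ka^2,1/(A+1)\}$.
On $F$ we have $A\ge1$, so $A+1\le4m$ and $\omega\le4m\,u(A)$.
Also $\E[m\,u(A)\mid m]\le\omega$, because $\E[1/(A+1)\mid m]\le1/m$. Therefore
\[
\E[\omega e^{R/40}\one_F]\le4\,\E[m\,u(A)e^{Z^2/4}]\le12\,\E[m\,u(A)]\le12\,\E\omega .
\]
This proves \eqref{eq:moment}.

\paragraph{A pointwise bound.}
Put $r=R/\Lambda$, $s=Km\Lambda f^2\le t$, and $\chi=\one[KA\Lambda f^2\le1]$. The last of these is a function of the counts.
From \eqref{eq:R} we obtain three estimates.
\begin{enumerate}
\item[(i)] Always, $\xi^2\le2mf^2R=2sr/K$. In particular $|\xi|\le s/2+r/K$.
\item[(ii)] If $\chi=0$, then $|\xi|\le|\xi|\sqrt{KA\Lambda f^2}=mf^2\sqrt{K\Lambda Z^2}\le s\sqrt{r/K}$.
\item[(iii)] If $\chi=1$, then $s\le K(2A+R)\Lambda f^2\le2+Kr\Lambda^2f^2\le2+r$. By (i), $|\xi|\le2(1+r)/\sqrt K$.
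\end{enumerate}
Let $\bar t=\min\{t,1\}$, and write
\[
e^{\xi-t}-1-\chi\xi=-(1-e^{-t})+(e^{-t}-\chi)\xi+e^{-t}(e^\xi-1-\xi).
\]
The first term is at most $-\bar t/2$.
The second is at most $2\bar t(1+r)/\sqrt K$: when $\chi=0$ use (ii) and $se^{-s}\le\bar t$, and when $\chi=1$ use (iii) and $1-e^{-t}\le\bar t$.
By (i), the third is at most
\[
\tfrac12e^{-s}\xi^2e^{|\xi|}\le se^{-s/2}\,(r/K)\,e^{r/K}\le\bar t\,(r/K)\,e^{r/K}.
\]
Since $K\ge200$ and $1+r\le200e^{r/200}$, we conclude that
\[
e^{\xi-t}-1-\chi\xi\le\bar t\left(-\frac12+\frac{600\,e^{r/100}}{\sqrt K}\right).
\]
Next, $a^2\le V\le(1+\Lambda e^{2\Lambda})a^2\le e^{3\Lambda}a^2$, so $\omega\le\bar t\le e^{3\Lambda}\omega$.
If $r\le200$, the factor in parentheses is at most $-1/4$.
If $r>200$, then $\Lambda<R/200$ and $r\le R$, so $e^{3\Lambda}e^{r/100}\le e^{R/40}$.
In either case,
\[
e^{\xi-t}-1-\chi\xi\le\omega\left(-\frac14+\frac{600\,e^{R/40}}{\sqrt K}\right).
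\]
Take expectations. Since $\E[\chi\xi]=0$ and $14\cdot600/\sqrt K<1/4$, the bound \eqref{eq:moment} gives \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:covers}}\label{app:covers}

We use the $\eps$-net theorem \cite{BEHW}, applied to disagreement sets.
Suppose a class of functions has at most $\Pi(k)$ restrictions to any $k$ points, and draw $k\ge8/\alpha$ independent points.
Then, except with probability
\begin{equation}\label{eq:net}
2\,\Pi(2k)^2\,2^{-\alpha k/2},
\end{equation}
any two members that agree on the sample disagree with probability at most $\alpha$.

Sauer's lemma gives $\Pi_\cG(k)\le(ek/d_G)^{d_G}$ for $k\ge d_G$.
On a finite set, each member of $\cB$ is a difference of two sublevel sets, so $\Pi_\cB(k)\le(ek/d_H)^{2d_H}$ for $k\ge d_H$.

Let $C_1$ be a large constant and $\theta=1/(4\sqrt{C_1})$.
For admissible $(i,r)$, put $k=\lceil C_12^r(r+1)d_i\rceil$. Then $2^ik\le2C_14^r\eps_i^2n\le n/8$.
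Let $\cG'$ contain one representative of each restriction of $\cG$ to the first $2^ik$ points of the first sample.
For each $g'\in\cG'$, take the first $k$ points of the second sample that lie in $g'$, or all of them if there are fewer.
Let $\cB_{g'}$ contain one representative of each restriction of $\cB$ to these points. Define
\[
\cC_{i,r}=\{g'\cap b':g'\in\cG',\ b'\in\cB_{g'}\}.
\]
Using $z\log(d_i/z)\le d_i$ for $z\in\{d_G,d_H\}$, together with $i\,d_G\le d_i$, we get
\begin{equation}\label{eq:growth}
\log\Pi_\cG(2^{i+1}k)+\log\Pi_\cB(2k)\le C_2(r+1)d_i\log C_1
\end{equation}
for a constant $C_2$ that does not depend on $C_1$. This gives the bound on $|\cC_{i,r}|$.

Apply \eqref{eq:net} to $\cG$ with $\alpha=2^{-i-r-2}$.
Then condition on the first sample, and consider each $g'\in\cG'$ with $\mu(g')\ge2^{-i-2}$.
The second sample has at least $2k$ points in $g'$ in expectation, so it has at least $k$ except with probability $e^{-k/4}$.
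The first $k$ of them are independent draws from $\mu(\cdot\mid g')$.
Apply \eqref{eq:net} to $\cB$ under this distribution, with $\alpha=2^{-r-1}$.

In both applications, $\alpha$ times the sample size is at least $C_1(r+1)d_i/4$.
By \eqref{eq:growth} and a union bound over $\cG'$, the failure probability for $(i,r)$ is at most $e^{-3(r+1)d_i}$ once $C_1$ is large.
This is at most $\delta e^{-(r+1)-(i+1)}$, which sums over $(i,r)$ to less than $\delta$.

Suppose none of these failures occurs, and let $g$ have scale $i$.
Its representative $g'$ has $\mu(g\triangle g')\le2^{-r}\mu_i/4$, so $\mu_i/4\le\mu(g')\le5\mu_i/4$.
The representative $b'\in\cB_{g'}$ of $b$ then has $\mu(g'\cap(b\triangle b'))\le\frac58\,2^{-r}\mu_i$.
Adding the two errors proves the lemma. \qed

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{app:lower}

For the loss $\ell(a,y)=|a-y|$ we have $k_\ell(v)=\one[v>1/2]$, and on binary predictions $\ell$ is the zero-one loss.

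\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Let $d=d_G$, $M=\max\{400,\lfloor1/\bar\gamma\rfloor\}$, and $\alpha=200\eps\sqrt M$. Then $\alpha\le1/4$ for $\eps\le10^{-6}$.

The domain has $d$ rows of $M$ points, each of mass $w=(1-\gamma)/(dM)$, and one more point $\star$ of mass $\gamma$.
A group consists of $\star$ and one point from each row.
A shattered set omits $\star$ and has at most one point per row, so the VC dimension is at most $d$.
Every group has $\gamma\le P_g\le401/M$.

The label at $\star$ is a fair coin.
Every other point $x$ has an independent uniform bit $\sigma_x$, and its label equals $\sigma_x$ with probability $1/2+\alpha$.

Suppose $n\le dM\log M/(256\alpha^2)$.
Draw $\Poi(8n)$ examples and give the learner the first $n$. There are enough with probability at least $0.99$.
Let $\hat\sigma_x$ be a value that $\one[p(x)>1/2]$ takes with probability at least $1/2$ under the returned predictor.

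Given the data and the learner's coins, the bits $\sigma_x$ are independent.
The guess $\hat\sigma_x$ is wrong with conditional probability at least $\rho_x$, the smaller of the two posterior probabilities of $\sigma_x$.
The variables $\rho_x$ are independent, since each depends only on the label counts at $x$.
The divergence between the two possible laws of these counts is
\[
16nw\alpha\log\frac{1+2\alpha}{1-2\alpha}\le128nw\alpha^2\le\tfrac12\log M .
\]
The Bayes error of a test between two equally likely laws is at least $\frac14e^{-\KL}$ \cite[Lemma 2.6]{Tsy}. So $\E\rho_x\ge1/(4\sqrt M)$.

Call a row \emph{good} if it contains a wrong guess and both values of $\sigma$.
A row fails to be good with probability at most $e^{-\sqrt M/4}+2^{1-M}\le0.01$.
By Markov's inequality, with probability at least $0.9$ there are at least $0.9d$ good rows.
In that case there is a bit $s$ such that at least $0.45d$ good rows contain a wrong guess at a point with $\sigma_x=s$.

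Form a group $g$ by taking such a point from each of these rows, a point with $\sigma_x=s$ from every other good row, and any point from each remaining row.
Compare the predictor with the constant $s$ under the loss $|a-y|$.
The excess risk at the three kinds of points is at least $\alpha$, $0$, and $-2\alpha$ respectively, and it is $0$ at $\star$. Hence
\[
P_g\,\cE(p;\ell,g,s)\ge w\alpha(0.45d-0.2d)\ge\frac{\alpha}{8M}=\frac{25\eps}{\sqrt M}>\eps\sqrt{P_g}.
\]
So for some $\sigma$ the learner fails with probability at least $0.89$.
Finally, $dM\log M/(256\alpha^2)=\Omega(d\log(1/\bar\gamma)/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
For (i), the classifier $\one[p>1/2]$, which may be randomized, has zero-one risk within $\eps$ of the Bayes risk.
Replacing it at each point by its more likely value at most doubles the excess risk.
This gives an agnostic learner with accuracy $2\eps$ for a class of VC dimension $m$.
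Such a learner needs $\Omega((m+\log(1/\delta))/\eps^2)$ samples \cite[Theorem 6.8]{SSBD}.

For (ii), let $\cX$ have $m=\lfloor\log_2(1/\lambda)\rfloor-1$ points, and list its subsets as $U_0,\dots,U_{2^m-1}$.
Let $h_j=\lambda(2j+\one_{U_j})$.
These functions are totally ordered pointwise, so their pseudo-dimension is $1$.
The loss $\ell_j(a,y)=|\one[a\ge(2j+1)\lambda]-y|$ lies in $\LBV$, and
\[
\ell_j(h_j(x),y)=|\one_{U_j}(x)-y|,\qquad \ell_j(k_{\ell_j}(v),y)=|\one[v>1/2]-y| .
\]
So for any panpredictor, $\one[p>1/2]$ is within $\eps$ of every classifier on $m$ points, and the argument for (i) applies.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:fast}}\label{app:fast}

Each proof adds tests to the learner, refines the cells to fit them, and gives the new tests half of the prior.
Halving the prior and rescaling $\delta$ change the earlier bounds only in the constant $C$.

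\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $d^*=(d_G+d_H)\log n+\log(1/\delta)$.
Let $\cG^*$ and $\cB^*$ contain one representative of each restriction of $\cG$ and $\cB$ to the first unlabeled sample.
By Sauer's lemma, $\log(|\cG^*||\cB^*|)\le Cd^*$.
By \eqref{eq:net}, with probability $1-\delta$ every $g$ and every $b$ differs from its representative on a set of measure at most $Cd^*/n$.

For $g'\in\cG^*$, $b'\in\cB^*$, and integers $0\le u\le\log_2(2n)$, add the check $(g'\cap b',2^{-u},\log n)$ with length $Cd^*$.
Lemma~\ref{lem:interval} then gives, for all $g\in\cG$, $b\in\cB$, sets $J$ of consecutive grid points, and $\tau>0$,
\begin{equation}\label{eq:local}
|\Bias(g\cap b,J)|\le\tau\Pr\big(x\in g\cap b,\ p(x)\in J\big)+C\Gamma/\tau .
\end{equation}
Indeed, this is trivial for $\tau\ge1$ and for $\tau<1/n$.
For other $\tau$, round $\tau$ down to a power of two, and absorb the approximation errors into $C\Gamma/\tau$.

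Use the notation of Section~\ref{sec:reduction}, and take $\varphi$ from Lemma~\ref{lem:layers}.
With $\sigma=\varphi(h(x))$,
\[
\psi(p(x))-\sigma=\int_{-3}^3\Big(\one[\sigma\le t,\ p(x)\in J_t]-\one[\sigma>t,\ p(x)\in J'_t]\Big)\,dt .
\]
The same integral with a plus sign equals $|\psi(p(x))-\sigma|$.
Multiply by $g(x)(y-p(x))$, take expectations, and for each $t$ apply \eqref{eq:local} to the $\nu_t$ members of $\cB$ that appear.
Letting $\zeta\to0$ gives
\[
\E\big[g\,(y-p)\,(\psi(p)-\Delta\ell(h))\big]\le\tau P_gW+9C\Gamma/\tau\qquad\text{for all }\tau>0 .
\]
Optimize over $\tau$, divide by $P_g$, and apply \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Let $d^\circ=(d_G+d)\log(nM)+\log(|\cL_0|/\delta)$.
Sauer's lemma, applied to subgraphs, shows that $\cH$ has at most $(kM+1)^d$ restrictions to any $k$ points.
Let $\cH^*$ contain one representative of each restriction to the first unlabeled sample, and let $\cG^*$ be as above.
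By \eqref{eq:net}, with probability $1-\delta$ every $h$ and every $g$ differs from its representative on a set of measure at most $Cd^\circ/n$.

Let $\beta=\kappa/(16K\log n)$.
For $\ell\in\cL_0$, $g'\in\cG^*$, and $h'\in\cH^*$, add the test $(f,\log n)$ with
\[
f(x,v)=\beta\,g'(x)\,T(x,v),\qquad T(x,v)=\Delta\ell(k_\ell(v))-\Delta\ell(h'(x)).
\]
This is a valid test, since $|T|\le2$. Use the uniform prior on these tests.
Theorem~\ref{thm:sweep}, with $\rho$ a point mass, gives
\[
\E\big[g'\,(y-p)\,T(x,p(x))\big]\le\kappa\,\E\big[g'\,T(x,p(x))^2\big]+\frac{Cd^\circ\log n}{\kappa n}.
\]
By curvature, the first term on the right is at most $\E[g'\,\gap(p(x),h'(x))]$.
So \eqref{eq:identity} gives
\[
\E\big[g'\,(\ell(k_\ell(p(x)),y)-\ell(h'(x),y))\big]\le\frac{Cd^\circ\log n}{\kappa n}.
\]
Replacing $(g',h')$ by $(g,h)$ costs at most $Cd^\circ/n$. Divide by $P_g$.
\end{proof}

\end{document}
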